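# Individual Rationality Is Hard to Learn: Self-Play Regret Minimization in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ozdaglar, Yu and Zhang (2026) introduced Repeated Policy Regret (`RP-Regret`) and showed that players who all minimize it learn an equilibrium of the repeated game. We determine how long this takes when each player knows only her own losses. The folk theorem suggests that it should be fast, since any outcome that gives everyone her minimax payoff can be sustained. With two players and $n$ actions, $O(\log n)$ rounds indeed suffice. We prove that with $N\ge 3$ players, $n^{\Theta(N)}$ rounds are needed at constant accuracy, and that the obstacle is individual rationality itself. With many players the failure is as large as possible. For every $\eta>0$ there are games in which every Nash equilibrium of the repeated game gives each player loss at most $\eta$, while every uncoupled dynamics has expected average loss at least $1-\eta$ for $n^{\Omega(N)}$ rounds. The bounds are unconditional. They force linear `RP-Regret` even against time-invariant comparators that remember $O(\log T)$ more rounds than the players do.

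## 1 Introduction

Players who minimize external regret reach a coarse correlated equilibrium in $O(\log n)$ rounds, and none of them needs to know another's losses. Nash equilibrium of a one-shot game is much slower to learn. Such *uncoupled* players need a number of rounds polynomial in the number of actions and exponential in the number of players (Hart and Mansour, 2010; Babichenko and Rubinstein, 2017).

Learners, however, are playing a *repeated* game, which has far more equilibria. By the folk theorem, patient players can sustain any outcome that is *individually rational*, meaning that nobody does worse than her minimax value. Liu et al. (2026) proposed a route to these equilibria through `RP-Regret`, which accounts for the opponents' reactions to a deviation. Their guarantees are exponential in the number of players, and they restrict the variation and the memory of the comparator. They show that such restrictions are necessary against an adversary. For a linearized version of the regret, they ask whether the restriction on variation can be dropped in self-play, which would give equilibria against arbitrarily varying deviations.

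This leads to a basic question: *can uncoupled players learn an equilibrium of the repeated game quickly?* Known lower bounds do not answer it. One-shot bounds do not transfer, because for two players the one-shot problem is hard and the repeated one is easy. The hardness theorem of Borgs et al. (2008) rests on the cost of computing threats. It gives no bound on rounds, since each player can compute the threat against herself from her own losses.

**Our Contributions.** Let $\mathcal A$ be the set of action profiles.

1. With many players, no uncoupled dynamics achieves any nontrivial approximation of individual rationality in its first $|\mathcal A|^{\Omega(1)}$ rounds (Theorem 2).
2. A constant gap persists for $|\mathcal A|^{\Omega(1)}$ rounds as soon as there are three players (Theorem 3).
3. `RP-Regret` in self-play is therefore linear for that long, and no equilibrium of the repeated game is learned (Corollaries 4 and 6).
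4. Both the threshold of three players and the polynomial dependence on $|\mathcal A|$ are tight (Proposition 5).

**Challenges & Our Techniques.** Lower bounds for Nash equilibrium assume that the players best respond to a product distribution, and decode a fixed point from it. We may assume neither best responses nor independence. We need games in which each player can do well against *every product distribution*, while every *pure profile* with low total loss solves a hard search problem.

For three players we obtain this from a sum-of-squares identity. The identity requires each player to evaluate a hard Brouwer map with the help of either opponent, which leads to the number-on-forehead model of communication.

For the maximal gap, most players may be sacrificed in order to mislead the others. We let an action be a plan for a short auxiliary conversation between two groups. Along a suitable conversation, a minority of successful players gains posterior weight at each step until a fixed point is revealed. An error-correcting code spreads each symbol of the conversation over a whole group, which makes the bound exponential in $N$.

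**Motivating Example.** Let players 1 and 2 have zero loss. Player 3 loses $1$ if they choose the same action and it differs from hers. Against independent mixed actions $x,y$, her best response loses $\sum_a x_ay_a-\max_a x_ay_a\le 1/4$, because the sum is at most the square root of the maximum. If players 1 and 2 cycle through the actions in step, every fixed action loses $1-1/n$ on average. She can then have no external regret and still do far worse than her minimax value.

Related work is discussed in Appendix A.

## 2 Preliminaries

**Notation.** $\Delta(V)$ is the simplex on a finite set $V$, with vertices $e_v$. We write $x_+=\max\{x,0\}$, coordinatewise for vectors. A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates.

**Repeated Games and `RP-Regret`.** There are $N$ players with $n$ actions each, so $|\mathcal A|=n^N$. Player $i$ has loss $L_i:\mathcal A\to[0,1]$. Her strategy $\pi_t^{(i)}$ for round $t$ maps histories of profiles to mixed actions. Given the history, the players randomize independently. Let $J_T^i(\pi_{1:T})$ be her expected total loss when $\pi_{1:T}$ is played from the empty history. Her `RP-Regret` against a comparator class $\mathcal C$ is
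$$R_T^i=J_T^i(\pi_{1:T})-\inf_{\hat\pi_{1:T}\in\mathcal C}J_T^i(\hat\pi_{1:T},\pi^{(-i)}_{1:T}).$$

A strategy has *memory $M$* if it depends only on the last $M$ profiles. The class $\mathcal C(M,\gamma,P)$ contains the comparators that have memory $M$, give each action probability at least $\gamma/n$, and satisfy $\sum_t\|\hat\pi_t-\hat\pi_{t-1}\|_\infty\le P$. These are the restrictions used in §5 of Liu et al. (2026). The choice $P=T$ leaves variation free, and $P=0$ means time-invariant.

**Individual Rationality.** The *minimax loss* of player $i$ and the *shortfall* of a profile $a$ are
$$L_i^*=\max_{x_{-i}\text{ product}}\ \min_{a_i}L_i(a_i,x_{-i}),\qquad S(a)=\frac1N\sum_{i=1}^N\big(L_i(a)-L_i^*\big).$$
A player who best responds in the stage game after every history has expected loss at most $L_i^*$ in every round. So her average loss is at most $L_i^*$ in every Nash equilibrium of the repeated game, for any horizon or discount factor.

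**Uncoupled Dynamics and Protocols.** In an *uncoupled dynamics*, player $i$ selects $\pi_t^{(i)}$ using $L_i$, private and shared random coins, and all past public observations. These observations are the realized actions and up to $B$ further bits of messages per round. Computation is unlimited.

In a *protocol*, players with the same knowledge and coins broadcast bits, and end with a commonly known profile.

## 3 `RP-Regret` Dominates the Shortfall

Unlike external regret, `RP-Regret` controls individual rationality, even when the comparator is restricted.

**Lemma 1.** *Fix $\pi_{1:T}$ and a player $i$, and let $E_i=J_T^i(\pi_{1:T})-TL_i^*$. Against unrestricted comparators, $R_T^i\ge E_i$. If the opponents' strategies have memory $M$, then:*

- *against $\mathcal C(M,\gamma,T)$, $\ R_T^i\ge E_i-\gamma T$;*
- *against $\mathcal C(M+K,\gamma,0)$, $\ R_T^i\ge E_i-\gamma T-T\sqrt{2\ln T/K}-M-K$.*

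The time-invariant comparator uses its extra memory to estimate the current time from recent play. The proof is in Appendix B.

## 4 When Is Minimizing `RP-Regret` in Self-Play Possible?

### 4.1 Hardness of Individual Rationality

**Theorem 2 (Many players).** *For every $\eta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. For all $N,n\ge N_0$ there is a distribution over games with losses in $\{0,1\}$ such that:*

1. *$L_i^*\le\eta$ for every player in every game;*
2. *every protocol that uses at most $|\mathcal A|^c$ bits outputs a profile $a$ with $\mathbb E\big[\frac1N\sum_iL_i(a)\big]\ge1-\eta$.*

Both $N$ and $n$ have to be large. One player can always best respond to fixed actions of the others, and uniform play gives each player loss at most $1-(1-\eta)/n$.

**Theorem 3 (Three or more players).** *There are absolute constants $\epsilon,c>0$ and $n_0$ with the following property. For all $N\ge3$ and $n\ge n_0$ there is a distribution over games such that every protocol that uses at most $|\mathcal A|^c$ bits outputs a profile $a$ with $\mathbb E[S(a)]\ge\epsilon$.*

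The proofs are in Appendices D and E.

### 4.2 Regret Lower Bounds

Let $\epsilon_*=1-2\eta$ for the games of Theorem 2, and $\epsilon_*=\epsilon$ for those of Theorem 3.

**Corollary 4.** *Let $|\mathcal A|$ be large and $T,B\le|\mathcal A|^{c/3}$. On these games, every uncoupled dynamics has expected shortfall at least $\epsilon_*$ in each of the first $T$ rounds. Against unrestricted comparators,*
$$\mathbb E\Big[\frac1N\sum_iR_T^i\Big]\ge\epsilon_*T.$$
*If the selected strategies have memory $M$, the same expectation is at least*

- *$(\epsilon_*-\gamma)T$ against $\mathcal C(M,\gamma,T)$;*
- *$\big(\epsilon_*-\gamma-\sqrt{2\ln T/K}\big)T-M-K$ against $\mathcal C(M+K,\gamma,0)$.*

*Proof.* Running the dynamics and outputting the profile of a given round is a protocol. This gives the first claim.

For the others, let the players afterwards replay the selected sequence $\pi_{1:T}$ from the empty history with fresh coins, and output a uniformly random round of the replay. The total cost is at most $2TN\lceil\log_2n\rceil+TB\le|\mathcal A|^c$ bits. The expected shortfall of the output is $\mathbb E[\sum_iE_i]/(NT)$. Apply Theorem 2 or 3, and then Lemma 1. ∎

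### 4.3 Matching Upper Bounds

**Proposition 5.** *There are uncoupled dynamics with $B=0$ that guarantee the following to every player, against unrestricted comparators.*

1. *For $N=2$: $\ \mathbb E[R_T^i]=O(T^{2/3}\log^{1/3}n)$.*
2. *For every $N$: $\ R_T^i=O(|\mathcal A|\log T)$.*

Both constructions use standard ideas and are given in Appendix F. Table 1 summarizes the results.

| Players | Average `RP-Regret` sought | Rounds needed |
|---|---|---|
| $N=2$ | any $\epsilon>0$ | $O(\epsilon^{-3}\log n)$ |
| $N\ge3$ | a small constant | $n^{\Theta(N)}$ |
| $N$ large | any constant in $(0,1)$ | $n^{\Theta(N)}$ |

*Table 1: Uncoupled self-play against unrestricted comparators, for large $n$.*

## 5 Equilibrium Learning

The lower bound applies to every method of learning an equilibrium, whether or not it is based on regret.

**Corollary 6.** *In the setting of Corollary 4, suppose that after round $T$ each player privately chooses a strategy for the $H$-round repeated game, where $H\le|\mathcal A|^{c/3}$. Weight the $H$ rounds by any probability vector. Then the expected gain from a best deviation, averaged over the players, is at least $\epsilon_*$.*

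*Proof.* The players simulate the $H$ rounds and output a round drawn according to the weights. This protocol has expected shortfall at least $\epsilon_*$. Player $i$ can deviate and lose at most $L_i^*$ in every round. ∎

**Remark (Infinite horizons).** Truncation extends Corollary 6 to discount factors $\delta$ with $1/(1-\delta)=o(|\mathcal A|^{c/3})$, with bound $\epsilon_*-o(1)$.

The subgame perfect equilibria of Liu et al. (2026) are periodic, have memory $M$ and exploration $\gamma$, and are evaluated by long-run averages. For such profiles, any $M$ consecutive rounds erase the past with probability at least $\gamma^{NM}$. If $H$ is a multiple of the period, coupling shows that the long-run average is within $M\gamma^{-NM}/H$ of the $H$-round average. For fixed $N,M,\gamma$, period at most $|\mathcal A|^{c/3}$ and $n\to\infty$, the corollary thus holds with bound $\epsilon_*-\gamma-o(1)$.

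**Remark (Scope).** Our bounds count bits. If entire strategy tables are published in each round, they constrain the total amount published. We do not prove a lower bound for the linearized `LRP-Regret` of Liu et al., or for comparators confined to their exponential-decay condition.

## 6 Conclusion

The folk theorem makes equilibrium easy to learn for two players. With three or more players it does not help, because finding an outcome worth sustaining already takes $|\mathcal A|^{\Omega(1)}$ rounds. With many players, every equilibrium can be nearly ideal for everyone while every fast dynamics is nearly worst for almost everyone. Our constants are small. The best exponent, and the largest gap that is hard for three players, remain open.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. *STOC*, 2017. arXiv:1608.06580.
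- C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni and C. Papadimitriou. The myth of the folk theorem. *STOC*, 2008.
- V. Conitzer and T. Sandholm. Communication complexity as a lower bound for learning in games. *ICML*, 2004.
- X. Deng, N. Li, Z. Wang and J. Zhang. Hardness amplification for approximate Nash equilibrium with constantly many players. arXiv:2610.25608, 2026.
- D. J. Foster, N. Golowich and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC*, 2014. arXiv:1311.2355.
- M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018. arXiv:1805.06387.
- J. Halpern, R. Pass and L. Seeman. The truth behind the myth of the folk theorem. *ITCS*, 2014. arXiv:1312.1017.
- S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econ. Behav.*, 2010.
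- S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econ. Rev.*, 2003.
- M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica*, 1993.
- P.-K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*, 1985.
- M. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *EC*, 2003.
- M. Liu, A. Ozdaglar, T. Yu and K. Zhang. Regret minimization with adaptive opponents in repeated games. *COLT*, 2026. arXiv:2606.06486.
- T. Roughgarden and O. Weinstein. On the communication complexity of approximate fixed points. *FOCS*, 2016.
- A. Sherstov. Communication lower bounds using directional derivatives. *STOC*, 2013.

---

## A Detailed Related Work

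**Uncoupled Learning.** The model is due to Hart and Mas-Colell (2003). Conitzer and Sandholm (2004) and Hart and Mansour (2010) connected it to communication complexity. The closest results to ours are those of Babichenko and Rubinstein (2017) and Göös and Rubinstein (2018), for one-shot Nash equilibrium at a small constant accuracy. Deng et al. (2026) extend conditional quasipolynomial-time hardness of one-shot Nash equilibrium to every accuracy below one. A sample from an approximate one-shot equilibrium has small expected shortfall, so the task that we prove hard is a relaxation of theirs.

**Equilibrium Computation in Repeated Games.** Littman and Stone (2003) gave a polynomial-time algorithm for two players. Proposition 5(1) combines their use of threats with the sampling argument of Althöfer (1994). Borgs et al. (2008) proved PPAD-hardness for three players at inverse-polynomial accuracy. Halpern et al. (2014) avoid this hardness by using cryptography against computationally bounded deviators.

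**Techniques We Build On.** The pipeline from a lifted End-of-Line problem to a Brouwer map to a game with announced local inputs is that of Babichenko and Rubinstein. Roughgarden and Weinstein (2016) studied fixed points of two privately held maps. Lemma 8 adapts the construction of Hirsch et al. (1989) to a simplex, in the spirit of Lin and Sternfeld (1985). Lemma 11 is a merging argument in the tradition of Kalai and Lehrer (1993). The comparator in Lemma 1 is a sliding-window version of the density-estimating deviator of Foster et al. (2023).

## B Proof of Lemma 1

Best responding to $\pi_t^{(-i)}(\cdot\mid h)$ after every history $h$ loses at most $L_i^*$ per round. This strategy has memory $M$ if the opponents do. Mixing in uniform play with weight $\gamma$ costs at most $\gamma$ per round. This proves the first two claims.

For the last claim, put $\pi_t=\pi_T$ for $t>T$. For a window length $j\in\{0,\dots,K-1\}$, define a forecast of the opponents' next joint action as follows. Start from the uniform prior on hypotheses $s\in\{M+1,\dots,T\}$. Hypothesis $s$ says that the opponents used $\pi_s^{(-i)},\dots,\pi_{s+j-1}^{(-i)}$ in the last $j$ rounds and will now use $\pi_{s+j}^{(-i)}$. Update on their last $j$ joint actions and take the predictive distribution.

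This forecast is a fixed function of the last $M+j$ profiles. Call its value in round $t$ $q_{t,j}$. The comparator draws $j$ uniformly and best responds to $q_{t,j}$. It plays uniformly instead with probability $\gamma$, and whenever the history is shorter than $M+K$. It belongs to $\mathcal C(M+K,\gamma,0)$.

Let $b_t$ be the opponents' joint action and $p_t$ its true conditional law. Fix $s>M$, and let $j$ range over $0\le j\le\min\{K-1,T-s\}$. The product $\prod_jq_{s+j,j}(b_{s+j})$ is the average of the likelihoods of all hypotheses. It is therefore at least $\frac1T\prod_jp_{s+j}(b_{s+j})$. However player $i$ acts, it follows that
$$\sum_j\mathbb E\,\mathrm{KL}(p_{s+j}\,\|\,q_{s+j,j})\le\ln T.$$
Summing over $s$ gives $\sum_{t>M+K}\sum_{j<K}\mathbb E\,\mathrm{KL}(p_t\|q_{t,j})\le T\ln T$.

The law $p_t$ is a product. By Pinsker's inequality, a best response to $q_{t,j}$ loses at most $L_i^*+\sqrt{2\,\mathrm{KL}(p_t\|q_{t,j})}$ against $p_t$. By Jensen's inequality, the square-root terms contribute at most $T\sqrt{2\ln T/K}$ in total. Exploration and the initial rounds add at most $\gamma T+M+K$. ∎

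## C A Hard Fixed-Point Problem

### C.1 The Search Problem

Let $(V,E)$ be a directed graph with a distinguished vertex $o$. A vector $z\in\{0,1\}^E$ selects a subgraph. The vertex $o$ is a *solution* if its (in-degree, out-degree) in this subgraph is not $(0,1)$. Any other vertex is a solution if this pair is not $(1,1)$.

In the $G$-party *number-on-forehead* version, there are *shares* $s^1,\dots,s^G\in\Sigma^E$, and $z_e$ is a fixed function (the *gadget*) of $(s_e^1,\dots,s_e^G)$. Party $g$ sees every share except $s^g$. We use three published results.

- For every large power of two $D$, there is a bounded-degree graph on $D$ vertices for which finding a solution has critical block sensitivity $\tilde\Omega(D)$ (Göös and Rubinstein, 2018, Lemma 3 and Fact 6).
- For every $G$ there are a finite $\Sigma$ and a gadget with the following property. If a search problem has critical block sensitivity $b$, its number-on-forehead version needs, up to constants, at least as much bounded-error randomized communication as $G$-party unique disjointness on $b$ elements (Göös and Pitassi, 2014, Theorem 2).
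- The latter problem needs $\Omega(\sqrt b/(2^GG))$ bits (Sherstov, 2013).

Fix this graph and gadget. Distances between vertices are measured in $(V,E)$, ignoring directions. Let $E(v)$ be the set of edges with an endpoint within distance $2$ of $v$, so $|E(v)|=O(1)$. Call $v$ *marked* if a solution lies within distance $2$ of $v$.

**Lemma 7.** *Fix $G\ge3$, $\beta>0$ and $C$. For all large $D$ there is a distribution over shares with the following property. If the parties communicate at most $D^{1/5}$ bits and then each names at most $C$ vertices, a marked vertex is named with probability at most $\beta$.*

*Proof.* Otherwise, the minimax theorem gives a public-coin protocol that names a marked vertex with probability at least $\beta$ on every input. The parties can broadcast each named $v$ and the shares on $E(v)$ with $O(\log D)$ bits. This reveals a solution whenever $v$ is marked. Repeating $O(1/\beta)$ times solves the search problem with bounded error and $O(D^{1/5})$ bits. The three results above require $\tilde\Omega(\sqrt D)$ bits. ∎

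### C.2 A Sparse Brouwer Map

Let $\rho=1/100$. Call $v$ *heavy* for $p\in[0,1]^V$ if $p_v\ge1/3$.

**Lemma 8.** *There are an absolute constant $\Lambda$ and maps $F_z:[0,1]^V\to\Delta(V)$ such that:*

1. *$F_z$ has $3$-sparse values and is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$;*
2. *$F_z(p)$ depends on $z$ only through the sets $E(v)$ with $v$ heavy for $p$;*
3. *if $\|F_z(p)-p\|_\infty<\rho$, then some heavy vertex is marked.*

*Proof.* From the subgraph $z$, delete all edges that touch a solution or lie on a cycle of length at most two. The *kept* edges form disjoint paths and cycles. Let $\Gamma$ be the union of $\{e_o\}$ and the segments $[e_v,e_w]$ over kept edges $(v,w)$. For $t\in[-1,1]$, let $\sigma_t:\Gamma\to\Gamma$ move a point by $t$ along its path or cycle. Each edge has length one, and the motion stops at the ends of a path.

Let $d=d(p)$ be the sup-norm distance from $p$ to $\Gamma$. If $d\le3\rho$, then $(p-3\rho)_+$ is supported within the support of a nearest point of $\Gamma$, and has mass in $[1-12\rho,1]$. Its normalization $r=r(p)$ thus lies in $\Gamma$, and $\|r-p\|_\infty\le15\rho$. Define
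$$F_z(p)=\begin{cases}\sigma_1(r)& d\le\rho,\\ \sigma_{3-2d/\rho}(r)&\rho\le d\le2\rho,\\ (3-d/\rho)\,\sigma_{-1}(r)+(d/\rho-2)\,e_o&2\rho\le d\le3\rho,\\ e_o& d\ge3\rho.\end{cases}$$

*(1)* Sparsity is clear, and the cases agree on their boundaries. The function $d$ is $1$-Lipschitz. The map $r$ is $O(1)$-Lipschitz, because it normalizes a $2$-sparse vector of mass at least $1/2$.

Two points of $\Gamma$ at sup-distance below $1/2$ have a common vertex in their supports. Their distance along $\Gamma$ is then at most twice their sup-distance, and $\sigma_t$ does not increase distance along $\Gamma$. So $\sigma_t(r)$ is $O(1)$-Lipschitz in $(t,r)$, and (1) follows.

*(2)* A point of $\Gamma$ within $3\rho$ of $p$ has a heavy vertex in its support. Hence $\min\{d,3\rho\}$ and $\sigma_t(r)$ are determined by the kept edges whose endpoints are within distance $2$ of a heavy vertex. Whether an edge is kept depends only on the edges touching its endpoints.

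*(3)* Suppose that no heavy vertex is marked. If $\rho\le d\le2\rho$ or $d\ge3\rho$, then $F_z(p)\in\Gamma$, so $\|F_z(p)-p\|_\infty\ge\rho$.

In the other cases $r$ is defined. Its largest coordinate belongs to a heavy vertex, since $1/2-15\rho\ge1/3$. If $o$ has no kept edge, then $o$ or its successor is a solution, and $o$ is marked. So we can write $r=(1-x)e_v+xe_w$ for a kept edge $(v,w)$, with no solution within distance $1$ of $v$ or $w$. Consequently $w\ne o$, and there is a kept edge $(w,w')$ with $w'\notin\{v,w\}$. Likewise, either $v=o$ or there is a kept edge $(v',v)$ with $v'\notin\{v,w\}$.

- If $d\le\rho$, then $F_z(p)=(1-x)e_w+xe_{w'}$. Its distance from $r$ is at least $\max\{x,1-x\}\ge1/2$.
- If $2\rho\le d\le3\rho$ and $v\ne o$, then $\sigma_{-1}(r)=(1-x)e_{v'}+xe_v$. So $F_z(p)_w=0$ and $F_z(p)_v\le x$. The distance from $r$ is at least $\max\{x,1-2x\}\ge1/3$.
- If $2\rho\le d\le3\rho$ and $v=o$, then $F_z(p)=e_o\in\Gamma$, which is at distance at least $2\rho$ from $p$.

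In the first two cases, $\|F_z(p)-p\|_\infty\ge1/3-15\rho\ge\rho$. ∎

## D Proof of Theorem 2

All norms in this section are sup-norms unless indicated.

### D.1 Splitting the Map Between Two Parties

An *item* is a pair $(v,\alpha)$ with $v\in V$ and $\alpha\in\Sigma^{E(v)}$. Let $\Omega$ consist of all vertices and all items, and call its elements *symbols*. For fixed $G$, $|\Omega|=O(D)$.

**Lemma 9.** *There are absolute constants $\Lambda_1\ge1$ and $\epsilon_0>0$ with the following property. For any parties $g\ne g'$ there are maps $\phi,\psi:[0,1]^\Omega\to\Delta(\Omega)$ such that:*

1. *party $g$ knows $\phi$, and party $g'$ knows $\psi$;*
2. *both maps have $4$-sparse values and are $\Lambda_1$-Lipschitz;*
3. *if $\|x-\phi(y)\|\le\epsilon_0$ and $\|y-\psi(x)\|\le\epsilon_0$, then the support of $\phi(y)$ contains an item whose vertex is marked.*

*Proof.* Given $y$, restrict it to $V$, subtract its fourth largest coordinate, and take the positive part. Call the result $y'$, and put
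$$\Pi(y)=\frac{y'}{\max\{1,\|y'\|_1\}}+(1-\|y'\|_1)_+\,e_o.$$
The map $\Pi$ is $O(1)$-Lipschitz, has $4$-sparse values in $\Delta(V)$, and fixes the $3$-sparse points of $\Delta(V)$. Let $\mathrm{tag}$ be the linear map that sends $e_v$ to the item $(v,s^{g'}|_{E(v)})$. Set $\phi=\mathrm{tag}\circ\Pi$.

Two items *conflict* if they assign different values to a common edge. For each item $u$, let
$$x'_u=\Big(x_u-\max_{u'\text{ conflicting with }u}x_{u'}\Big)_+,\qquad p(x)_v=\max_\alpha x'_{(v,\alpha)},$$
where an empty maximum is zero. Both maps are $2$-Lipschitz. The support of $x'$ has no conflicts, so some $\hat s\in\Sigma^E$ agrees with all its items. Let $\hat z$ be the subgraph obtained by using $\hat s$ in place of $s^{g'}$, and set $\psi(x)=F_{\hat z}(p(x))$.

By Lemma 8(2), any $\hat s$ that agrees with the items having $x'_u\ge1/3$ gives the same value. In particular, $\psi(\mathrm{tag}(p))=F_z(p)$. If $\|x-\tilde x\|<1/6$, the share chosen for $\tilde x$ also serves for $x$. So $\psi$ is $2\Lambda$-Lipschitz locally, and hence on its convex domain.

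Take $\Lambda_1$ to bound the Lipschitz constants of $\Pi$, $\phi$ and $\psi$. Under the hypothesis of (3), put $p=\Pi(y)$. Then $\|y-F_z(p)\|\le(1+\Lambda_1)\epsilon_0$. Applying $\Pi$ gives $\|p-F_z(p)\|\le\Lambda_1(1+\Lambda_1)\epsilon_0$. This is below $\rho$ for small $\epsilon_0$, and Lemma 8(3) applies. ∎

### D.2 The Game

**Parameters.** Set
$$\zeta=\eta/5,\qquad G=\lceil1/\zeta\rceil,\qquad\mu=\min\{\epsilon_0/21,\,1/8\},\qquad\theta=\zeta^2\mu/24.$$
Choose an integer $R$ with $\zeta^2(1+\mu)^R>1$, and put $m=\lceil2(8/\theta)^R\rceil$. The constant $\kappa>0$ is small in terms of all of these, and $N_0$ is large in terms of $\kappa$.

Form $G$ groups of $k=\lfloor N/G\rfloor$ players, indexed within each group by $j\in[k]$. Leftover players have loss zero.

Let $\chi_1,\dots,\chi_k:\Omega\to[q]$ be public hash functions such that any two distinct symbols collide under at most $\kappa k$ of them. A word in $[q]^k$ agrees in at least $\kappa k$ positions with at most $2^kq^{k-\kappa k}$ words. A greedy choice therefore provides such functions whenever
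$$q\ge2^{2/\kappa}\quad\text{and}\quad|\Omega|\le q^{\kappa k/2}.\tag{1}$$

**Actions.** A *transcript* of length $l$ is a string $\tau=(u_1,w_1,\dots,u_l,w_l)$ of symbols. Hash functions act on it symbol by symbol.

A *plan* is a table of numbers $P(b\mid\hat\tau)$, indexed by $b\in[q]$ and by hashed transcripts $\hat\tau$ of length less than $R$. Its entries are nonnegative multiples of $\theta$, at most $m$ of them are nonzero, and $\sum_bP(b\mid\hat\tau)\le1$. An action consists of one plan for each other group.

There are at most $q^{C}$ actions, where $C$ depends only on $\eta$. Take $q=\lfloor n^{1/C}\rfloor$, and duplicate actions to reach exactly $n$. Take $D$ to be the largest power of two allowed by (1). For $N,n\ge N_0$, we have $D\ge|\mathcal A|^{5c}$ for some $c=c(\eta)>0$.

**Population Weights.** Fix groups $g<g'$, called the *senders* and the *receivers*, with the maps $\phi,\psi$ of Lemma 9. If sender $j$ uses plan $P$ for group $g'$, write $P_j(u\mid\tau)=P(\chi_j(u)\mid\chi_j(\tau))$. Her *weight* on $\tau$ is $\prod_tP_j(u_t\mid\tau_{<t})$.

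Let $X(\tau)$ be the average of these weights over the senders. The weight of $(\tau,u,w)$ does not depend on $w$, so we write its average as $X(\tau,u)$. Put $X_\tau(u)=X(\tau,u)/X(\tau)\in[0,1]$, with $0/0=0$. Define $Y(\tau)$, $Y(\tau,w)$ and $Y_\tau(w)$ in the same way from the receivers' plans and the symbols $w_t$.

For any set $U$ of symbols, all but a $\kappa|U|^2$ fraction of the hash functions are injective on $U$. Hence
$$\sum_{w\in U}Y(\tau,w)\le Y(\tau)+\kappa|U|^3,\tag{2}$$
and the same holds for $X$.

**Trees.** Fix a level $t\in\{\theta,2\theta,3\theta\}$. At a transcript $\tau$, call $u$ *$t$-prescribed* if $\phi(Y_\tau)(u)\ge t$, and call $w$ *$t$-likely* if $Y_\tau(w)\ge t$. Let $\mathcal T_t(Y)$ be the set of transcripts of length less than $R$ in which every step is a $t$-prescribed symbol followed by a $t$-likely one. Let $Z_t(Y)$ be the set of symbols that are $t$-prescribed or $t$-likely at some $\tau\in\mathcal T_t(Y)$.

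On $\mathcal T_t(Y)$ we have $Y(\tau)\ge\theta^R$. If $\kappa\lceil2/\theta\rceil^3<\theta^R$, then (2) shows that each node has at most $2/\theta$ likely symbols. Each node also has at most four prescribed symbols. Thus $|Z_t(Y)|\le m$, and there are at most $m$ pairs consisting of a node and a symbol prescribed at it.

**Losses.** Sender $j$ *complies* if
$$P_j(u\mid\tau)\ge\phi(Y_\tau)(u)-2\theta\quad\text{for all }\tau\in\mathcal T_{3\theta}(Y)\text{ and all $3\theta$-prescribed }u.$$
She is *excused* if $\chi_j$ is not injective on $Z_\theta(Y)$. At most $\kappa m^2k\le\zeta k$ senders are excused.

For receivers, define trees, compliance and excuses symmetrically: use $(\psi,X)$ in place of $(\phi,Y)$, and exchange the roles of $u$ and $w$.

A player has loss $0$ if, against every other group, she complies or is excused. Otherwise she has loss $1$. By Lemma 9(1), party $g$ knows the loss functions of group $g$.

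### D.3 Minimax Losses Are Small

**Lemma 10.** *Every player has $L_i^*\le\zeta$.*

*Proof.* Fix independent mixed actions of the opponents. It suffices to find, for each other group, a plan with which the player complies or is excused with probability at least $1-\zeta/G$. By symmetry, let her be sender $j$. Put $\bar Y=\mathbb E[Y]$. Inequality (2) is linear, so the bounds on the trees also hold for $\bar Y$.

*Step 1: uniform concentration.* Each $Y(\tau,w)$ is an average of $k$ independent variables $y_{j'}(\tau,w)\in[0,1]$. By symmetrization with independent uniform signs $\xi_{j'}$,
$$\mathbb E\max_{\tau,w}|Y(\tau,w)-\bar Y(\tau,w)|\le2\,\mathbb E\max_{\tau,w}\Big|\frac1k\sum_{j'}\xi_{j'}\,y_{j'}(\tau,w)\Big|.$$
Condition on the receivers' plans. A string $(\tau,w)$ with at most $\kappa k$ nonzero summands contributes at most $\kappa$ to the maximum.

Any other string is determined by $\ell=\lfloor\kappa k\rfloor+1$ receivers and one nonzero plan entry of each. Indeed, these entries give the string's images under $\ell$ hash functions, and two distinct strings collide under at most $\kappa k$. For $k\ge1/\kappa$, there are therefore at most $\binom k\ell m^\ell\le(em/\kappa)^{2\kappa k}$ such strings. The sub-Gaussian maximal inequality bounds the right-hand side above by
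$$2\kappa+2\sqrt{6\kappa\ln(em/\kappa)},$$
which tends to zero with $\kappa$. For small $\kappa$, Markov's inequality shows that with probability at least $1-\zeta/G$,
$$\max_{\tau,w}|Y(\tau,w)-\bar Y(\tau,w)|\le\frac{\theta^{R+1}}{2\Lambda_1}.\tag{3}$$

*Step 2: nested trees.* Assume (3). If $\max\{Y(\tau),\bar Y(\tau)\}\ge\theta^R$, then $\|Y_\tau-\bar Y_\tau\|\le\theta/\Lambda_1$, and so $\|\phi(Y_\tau)-\phi(\bar Y_\tau)\|\le\theta$. Induction on the length of $\tau$ gives
$$\mathcal T_{3\theta}(Y)\subseteq\mathcal T_{2\theta}(\bar Y)\subseteq\mathcal T_\theta(Y).$$
The same inclusions hold for the prescribed symbols and for the likely symbols at each node. In particular, $Z_{2\theta}(\bar Y)\subseteq Z_\theta(Y)$.

*Step 3: the plan.* If $\chi_j$ is not injective on $Z_{2\theta}(\bar Y)$, the player is excused whenever (3) holds.

Otherwise, for each $\tau\in\mathcal T_{2\theta}(\bar Y)$ and each $u$ with $\phi(\bar Y_\tau)(u)\ge2\theta$, let $P_j(u\mid\tau)$ be $\phi(\bar Y_\tau)(u)$ rounded down to a multiple of $\theta$. Set all other table entries to zero. By injectivity this is a valid plan. Under (3), every required entry is at least $\phi(\bar Y_\tau)(u)-\theta\ge\phi(Y_\tau)(u)-2\theta$, so she complies. ∎

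### D.4 A Complying Minority Reveals a Solution

**Lemma 11.** *Fix any action profile. If at least $\zeta k$ senders and at least $\zeta k$ receivers comply, then for some $\tau\in\mathcal T_{3\theta}(Y)$ the support of $\phi(Y_\tau)$ contains an item whose vertex is marked.*

*Proof.* We start with two elementary facts. Let $p\in\Delta(\Omega)$ have support $U$ with $|U|\le4$. Let $x\in[0,1]^\Omega$ have total at most $1+\mu$ on every set of at most five symbols.

- **(a)** Some $u\in U$ has $p(u)\ge(1-2\mu)x(u)+\mu/4$.
- **(b)** If $\|x-p\|>\epsilon_0$, some $u\in U$ has $p(u)\ge(1+4\mu)x(u)+\mu/4$.

For (a), the sum of $p(u)-(1-2\mu)x(u)$ over $U$ is at least $1-(1-2\mu)(1+\mu)\ge\mu$. For (b), if no such $u$ exists, then $x\ge p-5\mu$ coordinatewise. For any symbol $u_0$, the bound on the total over $U\cup\{u_0\}$ then gives $x(u_0)\le p(u_0)+21\mu$. Hence $\|x-p\|\le21\mu\le\epsilon_0$.

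Now suppose that the conclusion of the lemma fails. We construct transcripts $\tau_0,\dots,\tau_R$, where $\tau_l$ has length $l$, and positive numbers $\omega_l,\omega'_l$. Every complying sender will have weight at least $\omega_l$ on $\tau_l$, and every complying receiver at least $\omega_l'$. This implies
$$\alpha_l:=\frac{\zeta\omega_l}{X(\tau_l)}\le1,\qquad\beta_l:=\frac{\zeta\omega'_l}{Y(\tau_l)}\le1.$$
We maintain two further properties: $\alpha_l\beta_l\ge\zeta^2(1+\mu)^l$, and for $l<R$ the transcript $\tau_l$ lies in the level-$3\theta$ trees of both groups. Start with the empty transcript and $\omega_0=\omega_0'=1$.

Let $\tau=\tau_l$ with $l<R$, and put $p=\phi(Y_\tau)$ and $p'=\psi(X_\tau)$. Both $X(\tau)$ and $Y(\tau)$ are at least $\theta^R$. By (2), the vectors $X_\tau$ and $Y_\tau$ have total at most $1+125\kappa/\theta^R\le1+\mu$ on any five symbols. By Lemma 9(3), either $\|X_\tau-p\|>\epsilon_0$ or $\|Y_\tau-p'\|>\epsilon_0$.

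Apply (b) to a side where this holds, and (a) to the other side. We obtain symbols $u,w$ with
$$p(u)\ge\lambda X_\tau(u)+\mu/4,\qquad p'(w)\ge\lambda'Y_\tau(w)+\mu/4,$$
where $\lambda\lambda'=(1+4\mu)(1-2\mu)\ge1+\mu$.

Put $\tau_{l+1}=(\tau,u,w)$. Both symbols are $3\theta$-prescribed for their groups. Compliance therefore lets us take $\omega_{l+1}=\omega_l(p(u)-2\theta)$ and $\omega'_{l+1}=\omega'_l(p'(w)-2\theta)$. These are positive, so $X_\tau(u),Y_\tau(w)>0$. Since $2\theta\le\mu/8$,
$$1\ge\alpha_{l+1}=\alpha_l\,\frac{p(u)-2\theta}{X_\tau(u)}\ge\alpha_l\Big(\lambda+\frac{\mu}{8X_\tau(u)}\Big).$$
This gives $\alpha_{l+1}\ge\lambda\alpha_l$. Because $\alpha_l\ge\alpha_l\beta_l\ge\zeta^2$, it also gives $X_\tau(u)\ge\zeta^2\mu/8=3\theta$. In the same way, $\beta_{l+1}\ge\lambda'\beta_l$ and $Y_\tau(w)\ge3\theta$. Both properties are therefore maintained.

At $l=R$ we get $1\ge\alpha_R\beta_R\ge\zeta^2(1+\mu)^R>1$, a contradiction. ∎

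### D.5 Completing the Proof

Draw the shares from the distribution of Lemma 7, with $\beta=\zeta$ and with $4mG$ named vertices per party. Lemma 10 gives the first claim of Theorem 2.

The $G$ parties can simulate any protocol that uses $|\mathcal A|^c\le D^{1/5}$ bits. From its output, party $g$ computes $\mathcal T_{3\theta}(Y)$ for each $g'>g$, and names the vertices that occur in the supports of the vectors $\phi(Y_\tau)$. With probability at least $1-\zeta$, none of them is marked.

On that event, Lemma 11 shows that in every pair of groups, one group has fewer than $\zeta k$ players complying against the other. Counting excused players, that group has fewer than $2\zeta k$ players with loss zero. So at most one group has $2\zeta k$ or more such players. The fraction of all players with loss zero is then at most $1/G+2\zeta+G/N\le4\zeta$. The expected average loss is at least $1-5\zeta=1-\eta$. ∎

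## E Proof of Theorem 3

We first treat $N=3$, using $G=3$ and identifying players with parties. All norms in this section are Euclidean. By Lemma 8(1), the map $W(p)=F_z(p)-p$ is $\Lambda_2$-Lipschitz with $\Lambda_2=3\Lambda+1$. Put $\lambda=1/(36\Lambda_2)$ and $m=\lceil12/(\lambda\rho)^2\rceil$.

**The Game.** An action of player $i$ consists of a point $p_i\in\Delta(V)$ whose coordinates are multiples of $1/m$, and a *report*. The report claims values for the two shares she sees, on the sets $E(v)$ with $v$ heavy for $p_i$. There are $O(D^m)$ actions, so for large $n$ we can take $D\ge n^{1/(2m)}$ and duplicate actions to reach $n$.

Player $i$ lacks only the share $s^i$, and each opponent $j$ reports it. Let $F^{ij}$ be the value of the Brouwer map at $p_j$, computed from the shares that $i$ sees and from $j$'s report of $s^i$. It is well defined by Lemma 8(2). Put $y_{ij}=(1-\lambda)p_j+\lambda F^{ij}\in\Delta(V)$. For $\{i,j,k\}=\{1,2,3\}$, define
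$$\ell_i=\langle p_i-y_{ij},\;p_i-y_{ik}\rangle+7\cdot\mathbf 1[\,i\text{'s report is false}\,].$$
The inner product lies in $[-2,2]$. We set $L_i=(\ell_i+2)/11\in[0,1]$, which party $i$ knows.

**Minimax Losses.** Against independent opponents, $y_{ij}$ and $y_{ik}$ are independent. Let $\bar y$ and $\bar y'$ be their means. With a true report,
$$\mathbb E[\ell_i]=\langle p_i-\bar y,\,p_i-\bar y'\rangle\le\big\|p_i-\tfrac12(\bar y+\bar y')\big\|^2.$$
The empirical distribution of $m$ samples from $\frac12(\bar y+\bar y')$ has expected squared error at most $1/m$. So some action gives $\mathbb E[\ell_i]\le1/m\le\lambda^2\rho^2/12$.

**Pure Profiles.** If some report is false, then $\sum_i\ell_i\ge7-6=1$. Suppose that all reports are true. Put $b=\lambda W(p_1)$ and $Q^2=\sum_{i<j}\|p_i-p_j\|^2$. Expanding the inner products gives
$$\sum_i\langle p_i-p_j-b,\;p_i-p_k-b\rangle=\tfrac12Q^2+3\|b\|^2,\tag{4}$$
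because the terms linear in $b$ cancel.

We have $y_{ij}=p_j+\lambda W(p_j)$, which is within $\lambda\Lambda_2Q=Q/36$ of $p_j+b$. Each factor in (4) has norm at most $Q+\|b\|$. Hence $\ell_i$ differs from the $i$-th term of (4) by at most
$$2\cdot\frac Q{36}\,(Q+\|b\|)+\Big(\frac Q{36}\Big)^2\le\frac{Q^2+\|b\|^2}6.$$
It follows that $\sum_i\ell_i\ge\|b\|^2$. By Lemma 8(3), every profile therefore has $\sum_i\ell_i\ge0$, and has $\sum_i\ell_i\ge\lambda^2\rho^2$ unless a heavy vertex of $p_1$ is marked.

**The Lower Bound.** The point $p_1$ has at most three heavy vertices. By Lemma 7 with $\beta=1/2$, every protocol with at most $D^{1/5}$ bits has $\mathbb E\sum_i\ell_i\ge\lambda^2\rho^2/2$. Subtracting the three minimax losses and rescaling gives $\mathbb E[S(a)]\ge\lambda^2\rho^2/132$.

Finally, let $N_0$ be the constant of Theorem 2 for $\eta=1/4$. For $N\ge N_0$, that theorem applies directly. For $3<N<N_0$, add players who have zero loss and affect nobody. This reduces the shortfall and the exponent by a factor of at most $N_0$. ∎

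## F Proof of Proposition 5

*(1)* By the minimax theorem, player $i$ can compute two mixed actions from $L_i$ alone. One is her own, $x_i$, and guarantees her loss at most $L_i^*$. The other is the opponent's, $y_i$, and forces her loss to be at least $L_i^*$.

In the first $k$ rounds each player plays $x_i$. This produces public profiles $c_1,\dots,c_k$. In the next $k$ rounds, player $i$ samples from $y_i$ and displays each sample by playing her action with the same index. Let $\hat y_i$ be the empirical distribution of these samples.

The remaining rounds are divided into blocks of length $k$. In each block, both players follow $c_1,\dots,c_k$ as long as all play in that block has done so. After a departure, the opponent of each player $i$ plays $\hat y_i$ until the block ends. These strategies have memory $k$.

Let $d_i=\max_a|L_i(a,\hat y_i)-L_i(a,y_i)|$. Once player $i$ departs, her expected loss in every later round of the block is at least $L_i^*-d_i$. Her gain in one block, under any strategy, is thus at most
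$$1+\max_{l\le k}\sum_{l<t\le k}\big(L_i(c_t)-L_i^*\big)+kd_i.$$
The variables $L_i(c_t)$ are i.i.d. with mean at most $L_i^*$. By Doob's inequality, the middle term has expectation at most $\sqrt k$. By Hoeffding's maximal inequality, $\mathbb E[d_i]\le\sqrt{\ln(2n)/(2k)}$. Counting the first $2k$ rounds and one incomplete block,
$$\mathbb E[R_T^i]\le3k+3T\sqrt{\ln(2n)/k}.$$
Take $k=\lceil T^{2/3}\ln^{1/3}(2n)\rceil$.

*(2)* Each player rounds her losses to multiples of $1/T$ and spells them out through her actions, one bit per round. This takes $O(|\mathcal A|\log T)$ rounds. All players then select the same Nash equilibrium of the rounded game and play it regardless of the history. In each later round, any deviation gains at most $2/T$. ∎
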